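# Polynomial-time learning of the languages of deterministic Parikh automata with a fixed number of counters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many context-sensitive languages are described by a deterministic finite automaton together with a constraint on $d$ weighted counts of its transitions. It is shown that, for fixed $d$ and with numbers measured in unary, these languages are exactly learnable from membership and equivalence queries, although the automaton, the weights and the constraint are all hidden. The number of equivalence queries is polynomial in the size of the target, and the time is polynomial in that size and the length of the longest counterexample. The constraint may come from any family that is itself learnable, including semilinear sets and systems of polynomial equations. For Boolean combinations of linear inequalities, the languages are also identifiable from positive and negative examples in polynomial time and data. The hypotheses are recognizers of a different kind, called chain automata. Unless P = NP, a polynomial-time learner cannot use automata of polynomial size with one system of linear equations instead, even for targets with three equations. With $d$ unbounded, learning is cryptographically hard.

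Context-sensitive languages · Parikh automata · Grammatical inference · Augmented regular expressions · Queries · Characteristic samples

## 1. INTRODUCTION

The contour of a symmetric shape typically has a regular structure whose parts must have matching lengths. Alquézar and Sanfeliu [1] described such patterns by Augmented Regular Expressions (AREs), in which linear equations relate the numbers of iterations of the stars. They proposed to infer the regular part first and the equations afterwards. The second stage is linear algebra, and it converges if the first stage was right. The first stage is the obstacle, because a negative example does not reveal whether it violates the regular part or an equation. They left identification open, and they expected non-linear constraints to be much harder still.

The combination of an automaton with a constraint on counts was later studied under the name of Parikh automata [2, 3]. Finite automata have long been learnable from queries [4], but progress on hidden counters has been slow. The strongest result known to me, due to Mathew, Penelle and Sreejith [5], concerns deterministic automata with one counter.

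This paper solves the identification problem when the regular part is deterministic, the constraint is imposed once at the end of the string, and it involves a fixed number of counts with unary weights. The automaton may have any number of nested or overlapping cycles. The learner is told nothing about states or counter values, and it needs no informant to explain negative examples. In the query model, non-linear equations are learned by the same method. Equations imposed separately on every cycle of an enclosing star, which AREs also allow, are not covered.

The method does not recover the hidden automaton. It represents each prefix by an equivalent string $u_0v_1^{x_1}u_1\cdots v_k^{x_k}u_k$, with $k=d+1$, and learns how to update the exponents. The main difficulty is that the learner cannot tell which factors are cycles of the target. A wrong guess may pass every test and still change the rest of the hidden run. The construction ensures that such guesses neither block progress nor multiply.

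Section 2 defines the targets and Section 3 the hypotheses. Section 4 builds a hypothesis from a finite set of tests. Section 5 proves the results on learning from queries (Theorem 5.1) and from examples (Theorem 5.2). Section 6 gives the two hardness results, and Section 7 discusses limitations and earlier work.

## 2. AUTOMATA WITH COUNTING CONSTRAINTS

### 2.1. Definitions

Let $\lambda$ denote the empty string. Except in Section 6, the dimension $d\ge1$ is fixed, and polynomials may depend on it.

**Definition 2.1.** A *constraint family* is an increasing sequence $\mathcal K_1\subseteq\mathcal K_2\subseteq\cdots$ of classes of subsets of $\mathbb Z^d$. Three families will be used.

- $\mathrm{LIN}_n$ consists of the Boolean combinations of inequalities $a\cdot x\ge b$ with integer entries in $[-n,n]$.
- $\mathrm{SEM}_n$ consists of the finite unions of sets $b+\mathbb Np_1+\cdots+\mathbb Np_h$ with integer vectors $b,p_i\in[-n,n]^d$.
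- $\mathrm{ALG}_n$ consists of the integer solution sets of systems of rational polynomial equations of degree at most $n$.

**Definition 2.2.** An *augmented automaton* is a complete deterministic automaton $(Q,\Sigma,\delta,q_0)$ with a weight in $\mathbb Z^d$ on each transition and a set $K_q\subseteq\mathbb Z^d$ at each state. It accepts a string if the run ends in a state $q$ with total weight in $K_q$. It has *size at most* $n\ge2$ over $\mathcal K$ if $|Q|,|\Sigma|\le n$, all weights lie in $[-n,n]^d$, and every $K_q$ belongs to $\mathcal K_n$.

Deterministic Parikh automata are augmented automata over SEM. The rectangles $a^ib^ja^ib^j$ and the cylinder contours $a^ic^jbdc^la^ic^lbdc^j$ of [1] are accepted over LIN with two and three counters, respectively. More generally, suppose that the first-level star variables of an ARE are transition counts of a deterministic finite automaton (DFA) for its underlying expression. Then $d$ equations among these variables need $d$ counters, however many stars there are.

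**Definition 2.3.** A constraint family is *learnable* if there are a polynomial $M$ and a deterministic algorithm with the following properties. Given $n$, the algorithm maintains a predicate on $\mathbb Z^d$, which it revises on receiving a misclassified point. For every target $K\in\mathcal K_n$, at most $M(n)$ revisions can occur. Evaluation and revision take time polynomial in $n$ and in the absolute values of the coordinates involved.

By using a clock, we may assume that these time bounds also hold during the first $M(n)$ revisions on inconsistent data. Appendix A shows that LIN, SEM and ALG are learnable, and that the predicates used for $\mathrm{LIN}_n$ lie in $\mathrm{LIN}_n$.

Fix a target of size at most $n$, with language $L$. Write $L(w)\in\{0,1\}$ for membership. Put $k=d+1$, and give every transition an additional weight coordinate equal to 1. The *configuration* $\operatorname{conf}(w)\in Q\times\mathbb Z^k$ is the state and total weight reached on $w$. It determines $|w|$ and all the values $L(wz)$.

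### 2.2. Some facts on integer vectors

The following facts are standard; compare [6].

**Lemma 2.1.** Let $b\ge1$ and $D=h!\,b^h$.

(a) Any $h+1$ integer vectors in $[-b,b]^h$ satisfy a non-zero integer linear relation with coefficients in $[-D,D]$.

(b) A combination of such vectors with natural coefficients can be rewritten, using the same vectors, so that at most $h$ coefficients are $D$ or more.

(c) For fixed $h$, consider a system of linear inequalities in $h$ unknowns with integer entries in $[-b,b]$. If it has an integer solution, it has one bounded by a polynomial in $b$.

*Proof.* For (a), apply Cramer's rule to a minimal dependent subset.

For (b), suppose that $h+1$ coefficients are at least $D$. Take a relation from (a) among their vectors, signed so that it has a positive entry. Subtract it repeatedly until one of these coefficients falls below $D$. No coefficient becomes negative, and the number of large coefficients decreases.

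Part (c) follows from [7, Theorem 17.1], which gives a solution bounded by $h+1$ times the largest absolute subdeterminant of the augmented matrix. □

## 3. CHAIN AUTOMATA

In Sections 3 and 4 the bound $n$ is treated as known. This assumption is removed in Section 5.

### 3.1. Chains and grids

**Definition 3.1.** A *chain* of *width* $h$ is an expression
$$F=u_0v_1^*u_1\cdots v_h^*u_h,\qquad u_i,v_i\in\Sigma^*,\quad 1\le|v_i|\le n.$$
The $u_i$ are its *constant strings*, and its *size* is $|F|=\sum_i|u_i|$. For $x\in\mathbb N^h$, put $F(x)=u_0v_1^{x_1}u_1\cdots v_h^{x_h}u_h$.

Only widths $k$ and $k+1$ will occur. Since $v_i$ need not label a cycle of the target, the exponents have to be divided into arithmetic progressions.

**Definition 3.2.** A *grid* is a sequence of $h$ pairs $(r_i,p_i)$ with $0\le r_i<n$ and $0\le p_i\le n$. It is identified with the map $\gamma:\mathbb N^h\to\mathbb N^h$ given by $\gamma(t)_i=r_i+p_it_i$.

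The grid is *aligned* with $F$ if, for each $i$, the string $v_i^{p_i}$ labels a possibly empty cycle at the state reached after the $i$th star in the run on $F(\gamma(0))$.

The learner cannot test alignment. It tests the following covering property instead.

**Definition 3.3.** A *splitting* is a set
$$\{(0,0),\dots,(\tau-1,0),\ (\tau,p),\dots,(\tau+p-1,p)\}$$
with $\tau\ge0$, $p\ge1$ and $\tau+p\le n$. A set $\Gamma$ of grids of dimension 0 is *complete* if it is non-empty. In positive dimension, $\Gamma$ is *complete* if there is a splitting such that $\{\gamma':(\pi,\gamma')\in\Gamma\}$ is complete for every pair $\pi$ in it.

**Lemma 3.1.** Let $F$ have width $h\le k+1$.

(a) Completeness is decidable in polynomial time and is preserved by taking supersets. The images of the grids in a complete set cover $\mathbb N^h$.

(b) The grids aligned with $F$ form a complete set.

(c) If $\gamma$ is aligned with $F$, the states visited in the constant strings of $F(\gamma(t))$ do not depend on $t$. Moreover,
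$$\operatorname{conf}(F(\gamma(t)))=\Big(q,\ b+\sum_i t_i\omega_i\Big)$$
for some $q$, $b$ and $\omega_i\in[-n^3,n^3]^k$.

*Proof.* There are at most $n^2$ splittings, each with at most $n$ pairs, and the progressions of each one cover $\mathbb N$. This gives (a) by induction on $h$.

For (b), read copies of $v_1$ from the state reached on $u_0$. The resulting sequence of states has a preperiod $\tau$ and a period $p$ with $\tau+p\le n$. Every pair of the corresponding splitting aligns the first star. For each such pair, apply induction to the rest of the chain, starting from the state then reached.

In (c), $\omega_i$ is the weight of the cycle $v_i^{p_i}$, which has at most $n^2$ transitions. □

### 3.2. String recognition

**Definition 3.4.** A *link* from a chain $F$ to a chain $G$ is a pair $(\alpha,\beta)$ of affine maps on $\mathbb N^k$, with natural coefficients, such that $|F(\alpha(t))|=|G(\beta(t))|$ for all $t$. It *applies* to $x$ if $x=\alpha(t)$ for some $t$, and it then yields $\beta(t)$.

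A *rule* for a chain of width $k$ is a pair $(\gamma,g)$ consisting of a grid and a predicate on $\mathbb N^k$. It applies to $x=\gamma(t)$, and it then yields $g(t)$.

In both cases the lexicographically least suitable $t$ is used.

**Definition 3.5.** A *chain automaton* is a finite set of nodes labelled by chains. The nodes are of two kinds.

1. A *reading node*, labelled $F$, has a list of rules. For each $a\in\Sigma$ it also has a successor, which is a rewriting node labelled $Fa$.
2. A *rewriting node* has a list of links to other nodes.

At each node, some member of the list must apply to every exponent vector. Every sequence of links must reach a reading node within three steps. One reading node, of size 0, is initial.

The run starts at the initial node with $x=0$. On each input symbol it moves to the successor, keeping $x$. It then follows the first applicable link at each node until it reaches a reading node. At the end of the input, the first applicable rule gives the answer.

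For example, take the strings with equally many $a$'s and $b$'s. A suitable link from $a^*b^*a$ to $a^*b^*$ sends $(x_1,x_2)$ to $(x_1+1,x_2)$.

During the run on $w$, the length $|F(x)|$ equals the number of symbols read. Hence all exponents, and all the least parameters $t$, are at most $|w|$. They can be computed by integer programming in fixed dimension [8]. Thus recognition takes polynomial time whenever the predicates of the rules do.

**Definition 3.6.** A *fault* of a link is a pair $(t,z)$ with
$$L(F(\alpha(t))z)\ne L(G(\beta(t))z).$$
A fault of a rule is a vector $t$ with $g(t)\ne L(F(\gamma(t)))$. The *magnitude* of a fault is the largest of the coordinates of $t$ and, for a link, $|z|$.

The next argument adapts the counterexample analysis of Rivest and Schapire [9].

**Lemma 3.2.** From a misclassified string of length $m$, a fault of magnitude at most $m$ can be found with $3m+1$ membership queries. In particular, a chain automaton without faults recognizes $L$.

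*Proof.* At each moment of the run, consider the string $F(x)z$, where $z$ is the unread input. Initially it is the input itself, and it changes only at links. If its membership changes at some link, that link has a fault. Otherwise the final rule has a fault. □

## 4. BUILDING A CHAIN AUTOMATON FROM TESTS

Reading a symbol increases the size of a chain by one. When the size passes a threshold, it is reduced in two steps. Many factors are *gathered* into a new star, and then one star is *eliminated*. The resulting chain is finally *merged* with those already known. The following constants, all polynomial in $n$, are used:
$$C=k!\,n^{3k},\qquad N=n^2C+1,\qquad R=n\big(N(2n^2+1)^k+k+1\big),$$
$$P=n^{2k+2},\qquad B=6(k+1)^2n^2RP,\qquad \Theta=n(2B+1)^{k(k+1)}.$$

### 4.1. Families, types and tests

A *family* is a map $f=F\circ\alpha:\mathbb N^k\to\Sigma^*$. Here $F$ has width at most $k+1$ and size at most $R+1$, and $\alpha$ is affine, with natural coefficients and constant terms at most $R$.

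A *wide grid* is a map $\rho(t)_j=r_j+p_jt_j$ on $\mathbb N^k$ with $0\le r_j<n+P$ and $0\le p_j\le P$. Every grid of dimension $k$ is a wide grid.

A *type* is a map $t\mapsto(q,b+\Lambda t)$ from $\mathbb N^k$ to configurations, where $b$ and $\Lambda$ have integer entries in $[-B,B]$. There are at most $\Theta$ types.

If $t$ is zero or a unit vector, then $|f(\rho(t))|\le3(k+1)^2nRP=B/(2n)$. Consequently, $\operatorname{conf}\circ f\circ\rho$ is a type whenever its state is constant and its weight is affine.

**Lemma 4.1.** For any families $f,f'$ and any $t\in\mathbb N^k$, there is a wide grid $\rho$, with $t$ in its image, such that $\operatorname{conf}\circ f\circ\rho$ and $\operatorname{conf}\circ f'\circ\rho$ are both types.

*Proof.* Consider the runs on $f(t)$ and $f'(t)$. For each star $v^*$, take the eventual period, under repetition of $v$, of the state in which the star is entered. The product $P'$ of these at most $2k+2$ periods is at most $P$.

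If $t_j<n$, put $(r_j,p_j)=(t_j,0)$. Otherwise put $p_j=P'$, and let $r_j\in[n,n+P')$ be congruent to $t_j$ modulo $P'$. Then $t$ lies in the image of $\rho$.

On this image, each exponent is either constant, or at least $n$ and constant modulo $P'$. By induction from left to right, every star is entered and left in the same states as at $t$. The weight contributed by a star is then affine in its exponent. □

**Definition 4.1.** Let $T\subseteq\mathbb N^k\times\Sigma^*$ be a finite set of *tests*. Write $f\approx f'$ if $|f(t)|=|f'(t)|$ for all $t$, and
$$L(f(\rho(t))z)=L(f'(\rho(t))z)\quad\text{for all }(t,z)\in T\text{ and all wide grids }\rho .$$

This is an equivalence relation. The length condition is checked on coefficients, and the other condition by membership queries. The time needed is polynomial in $n$, $|T|$ and the magnitudes of the tests. Whatever $T$ is,
$$\operatorname{conf}\circ f=\operatorname{conf}\circ f'\quad\Longrightarrow\quad f\approx f'. \tag{1}$$

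Every link created below joins two families with $f\approx f'$. Suppose that such a link has a fault $(t,z)$. To *record* the fault, we add to $T$ one test $(t^*,z)$ for each wide grid whose image contains $t$, where $t^*$ is the least preimage of $t$. These tests have no greater magnitude than the fault.

**Lemma 4.2.** Start from $T=\varnothing$, and repeatedly record a fault of a link whose families are equivalent under the current $T$. Then fewer than $\Theta$ faults are recorded.

*Proof.* Partition the types $\tau$ according to whether $z$ is accepted from $\tau(t)$, for each $(t,z)\in T$. Given a fault $(t,z)$ between $f$ and $f'$, take $\rho$ from Lemma 4.1. The two resulting types lie in one class, because $f\approx f'$. The new test associated with $\rho$ separates them. Thus every recorded fault increases the number of classes. □

### 4.2. Gathering factors into a new star

Let $E$ be a chain of width $k$ and size $R+1$. Cut each constant string into consecutive *blocks* of $n$ symbols, ignoring a final incomplete piece. There are at least $N(2n^2+1)^k$ blocks.

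For every grid $\gamma$ and every occurrence $v$ of a non-empty factor inside a block, perform the following *scan*.

1. Let $G$ be $E$ with this occurrence replaced by $v^*$, and put $s=1$. Let $\beta_s(t)$ be $\gamma(t)$ with $s$ inserted as the exponent of the new star. Thus $G\circ\beta_1=E\circ\gamma$.
2. Visit the blocks lying to the right of the block of $v$, **from right to left**. In each one, look for a non-empty factor whose deletion turns $G$ into a chain $G'$ with $G'\circ\beta_{s+1}\approx E\circ\gamma$. If there is one, take the first, replace $G$ by $G'$ and increase $s$ by one.
3. If $s\ge N$ at the end, create the link $(\gamma,\beta_s)$ from $E$ to $G$.

The relation $G\circ\beta_s\approx E\circ\gamma$ holds throughout the scan. Any chain reached by a created link satisfies
$$|G|\le R+1-N=R-n^2C. \tag{2}$$
Gathering *succeeds* if the grids of the created links form a complete set. Some link then applies to every exponent vector of $E$.

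**Lemma 4.3.** Gathering succeeds for every $T$.

*Proof.* By Lemma 3.1, it suffices to obtain a link for each aligned grid $\gamma$. For such a grid, the states visited in each block do not depend on $t$. A block visits $n+1$ states, so it contains a non-empty cycle, whose weight lies in $[-n^2,n^2]^k$. Hence there are $N$ blocks containing cycles of one common weight. Call these blocks *good*, and consider the scan in which $v$ is that cycle in the leftmost good block.

Suppose that this scan arrives at another good block. All deletions made so far lie to its right. The only change to its left is the insertion of $s-1$ further copies of the cycle $v$. The block is therefore traversed through its original states, for every $t$.

Now delete its cycle and insert one more copy of $v$. The configuration at the end of the block does not change, and neither does the remaining string. By (1), the resulting family is equivalent to $G\circ\beta_s$, and hence to $E\circ\gamma$.

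So some deletion is made in each of the other $N-1$ good blocks, and the scan ends with $s\ge N$. □

The deletion actually chosen may not be a cycle, and it may change the whole run to its right. The direction of the scan keeps this from affecting the blocks still to be visited.

### 4.3. Eliminating a star

Let $G$ have width $k+1$ and satisfy (2). Consider every grid $\gamma$ of dimension $k+1$ and every integer vector $c\in[-C,C]^{k+1}$ with a positive entry. Write $c=c^+-c^-$, where $c^+$ and $c^-$ are natural vectors with disjoint supports.

For each $j$ with $c_j>0$ and each $e$ with $0\le e<c_j$, define a candidate link as follows. Let $y\in\mathbb N^{k+1}$ have $y_j=e$, and let $\theta\in\mathbb N$. The intended move is
$$\gamma(y+\theta c^+)\ \longmapsto\ \gamma(y+\theta c^-). \tag{3}$$
The $j$th coordinate on the right is the constant $r_j+p_je<nC$. Replacing the $j$th star by that many copies of $v_j$ gives a chain $H$ of width $k$. By (2), its size is at most $R$.

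The move (3) has $k+1$ parameters, namely $\theta$ and the $k$ free coordinates of $y$. We therefore adopt the following convention.

**Convention on parameters.** From here on, links, families, wide grids, types and tests take $k+1$ parameters instead of $k$. A map with $k$ parameters is regarded as ignoring the last one. Accordingly, $B$ and $\Theta$ are replaced by
$$B=6(k+2)^2n^2RP,\qquad \Theta=n(2B+1)^{k(k+2)}.$$
Widths, configurations, rules and the constants $C,N,R,P$ are unchanged. The length estimate of Section 4.1 becomes $|f(\rho(t))|\le 3(k+2)^2nRP=B/(2n)$. The proofs of Lemmas 3.2 and 4.1–4.3 do not otherwise use the number of parameters, so they hold as written.

Let $\alpha$ be the left side of (3), and let $\beta$ be the right side without its $j$th coordinate. Their coefficients and constant terms are at most $nC\le R$, so $G\circ\alpha$ and $H\circ\beta$ are families. If $G\circ\alpha\approx H\circ\beta$ holds for all the pairs $(j,e)$ belonging to $(\gamma,c)$, create all these links.

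Together they cover the image of $\gamma$. Indeed, subtracting $c^+$ as often as possible from a vector of $\mathbb N^{k+1}$ leaves a vector $y$ with $y_j<c_j$ for some $j$ with $c_j>0$.

Elimination *succeeds* if the grids for which links were created form a complete set.

**Lemma 4.4.** Elimination succeeds for every $T$.

*Proof.* Let $\gamma$ be aligned with $G$, and take $\omega_1,\dots,\omega_{k+1}$ from Lemma 3.1(c). By Lemma 2.1(a), there is a vector $c\in[-C,C]^{k+1}$ with a positive entry such that $\sum_i c_i\omega_i=0$. The two sides of (3) then give the same configuration. By (1), all the links for $(\gamma,c)$ are created. The claim follows from Lemma 3.1(b). □

### 4.4. Merging chains

The construction maintains a set $\mathcal S$ of chains of width $k$ and size at most $R$, which label the reading nodes. Initially it contains only $a^*\cdots a^*$, for some $a\in\Sigma$.

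Let $H$ have width $k$ and size at most $R$. To *merge* $H$, compute the set of grids $\gamma$ such that
$$H\circ\gamma\approx F'\circ\gamma'\quad\text{for some }F'\in\mathcal S\text{ and some grid }\gamma'.$$
If this set is not complete, add $H$ to $\mathcal S$, after which every grid qualifies. Then create a link $(\gamma,\gamma')$ to the reading node $F'$ for each qualifying $\gamma$.

Algorithm 1 (Appendix B) processes $Fa$ for every $F\in\mathcal S$ and $a\in\Sigma$. If $|Fa|\le R$, it merges $Fa$. Otherwise it applies gathering, then elimination to every resulting chain, and then merging to every chain obtained. Each intermediate chain gets a fresh rewriting node. The algorithm *fails* if gathering or elimination does not succeed, or if $|\mathcal S|>\Theta$.

**Lemma 4.5.** Algorithm 1 does not fail. It runs in time polynomial in $n$, $|T|$ and the magnitudes of the tests. It returns polynomially many nodes and links, which form a chain automaton once rules are supplied.

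*Proof.* Assign to the initial chain the type of one of its aligned grids. Suppose that $H$ is added later. By Lemma 3.1, some grid $\gamma$ aligned with $H$ did not qualify. Assign the type $\operatorname{conf}\circ H\circ\gamma$ to $H$. By (1), this type differs from all those assigned earlier. Hence $|\mathcal S|\le\Theta$.

Lemmas 4.3 and 4.4 exclude the other failures. Each chain $Fa$ gives rise to at most three levels of polynomially many links. At every level, completeness ensures that some link applies to every exponent vector. □

If the algorithm is run with a value smaller than $n$, it may fail. Its time bound still holds, and any result it returns still has the required form.

## 5. INFERRING THE LANGUAGE

### 5.1. Description of the overall procedure

Algorithm 2 (Appendix B) maintains a chain automaton and corrects it whenever it is given a fault. It works in phases $\nu=\max(2,|\Sigma|),\dots$, using $\nu$ in place of $n$ in all definitions. Each phase starts with $T=\varnothing$.

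The nodes and links are built by Algorithm 1. For the rules, consider every $F\in\mathcal S$, every grid $\gamma$, and every integer affine map $\varphi:\mathbb N^k\to\mathbb Z^d$ with entries in $[-B,B]$. Start a fresh copy of the constraint learner for this triple. If $h$ is its current predicate, $F$ receives the rule $(\gamma,h\circ\varphi)$.

Faults are treated as follows.

- A link fault is recorded in $T$, and the automaton is rebuilt, with fresh rules.
- A rule fault $t$ is passed to the corresponding copy as the point $\varphi(t)$ with label $L(F(\gamma(t)))$. If that copy has already made $M(\nu)$ revisions, the rule is deleted instead.

The next phase begins if Algorithm 1 fails, if the $\Theta$th link fault of the phase occurs, or if the grids of the remaining rules at some node are no longer complete.

**Lemma 5.1.** Whichever faults are supplied, Algorithm 2 never goes beyond phase $n$, and the number of faults it receives is polynomial in $n$. Its running time is polynomial in $n$ and their largest magnitude.

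*Proof.* A phase builds at most $\Theta$ automata. Each has polynomially many rules, and each rule receives at most $M(\nu)+1$ faults. Thus every phase obeys polynomial bounds, whatever the data.

It remains to show that phase $n$ is never left. Lemmas 4.5 and 4.2 exclude the first two reasons for leaving it. For the third, let $\gamma$ be aligned with $F$, with type $(q,b+\Lambda t)$. Let $\varphi(t)$ consist of the first $d$ coordinates of $b+\Lambda t$. Then
$$F(\gamma(t))\in L\iff\varphi(t)\in K_q .$$
The copy for $(F,\gamma,\varphi)$ therefore receives only data consistent with $K_q$, and its rule is never deleted. So every aligned grid retains a rule, and these grids form a complete set. □

### 5.2. Learning from queries

A *membership query* asks for $L(w)$. An *equivalence query* submits a hypothesis and receives either confirmation or an arbitrary misclassified string [4].

**Theorem 5.1.** Fix $d$ and a learnable constraint family, such as LIN, SEM or ALG. A deterministic algorithm, given only $\Sigma$, exactly learns the language of any augmented automaton of dimension $d$ and size at most $n$ over that family. It uses membership queries, and equivalence queries whose hypotheses are chain automata. The number of equivalence queries is polynomial in $n$ alone. The running time is polynomial in $n$ and the length of the longest counterexample.

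*Proof.* Submit the current automaton of Algorithm 2. Convert each counterexample into a fault by Lemma 3.2, and apply Lemma 5.1. □

### 5.3. Learning from examples

For linear constraints, the dependence on long strings can be removed.

**Lemma 5.2.** Over LIN, there is a polynomial $\kappa$ with the following property. If a link or rule of a phase $\nu\le n$ has a fault, it has one of magnitude at most $\kappa(n)$.

*Proof.* The families of phase $\nu$ are also families for $n$. Let $(t,z)$ be a link fault. By Lemma 4.1, we can write $t=\rho(t^*)$, where both sides of the link have types on $\rho$. Let $q$ and $q'$ be their states.

Consider the path of $z$ from $(q,q')$ in the product of the target with itself. This product has at most $n^2$ states and has weights in $\mathbb Z^{2d}$. Suppose that the path has at least $n^4$ transitions. Among the first $n^2$ consecutive groups of $n^2$ positions after its start, some group contains no first visit to a state. This group, together with the preceding position, contains a cycle. Deleting the cycle preserves the set of visited states.

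Repeating this step leaves a path of length less than $n^4$ and a collection of cycles of length at most $n^2$. Each cycle can be inserted into the remaining path any number of times.

Keep one cycle for each weight that occurs. There are polynomially many such weights. By Lemma 2.1(b), the original total weight can be obtained with all but at most $2d$ multiplicities polynomially bounded. Fix the bounded multiplicities, and regard the others and the coordinates of $t^*$ as natural unknowns.

The two final states are now fixed. The two final weights are affine in a bounded number of unknowns, with polynomially bounded coefficients. Require each final weight to satisfy exactly the same inequalities of $\mathrm{LIN}_n$ as before. This is a solvable system of linear inequalities, and every solution gives a fault. Lemma 2.1(c) provides a polynomially bounded solution.

For a rule fault, apply Lemma 4.1 to $F\circ\gamma$. The weight of $F(\gamma(\rho(t^*)))$ and the vector $\varphi(\rho(t^*))$ are both affine in $t^*$, with polynomially bounded coefficients. Since $h\in\mathrm{LIN}_n$, it again suffices to preserve the inequalities satisfied by these two vectors and apply Lemma 2.1(c). □

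Part (a) of the next theorem is identification in polynomial time and data, in the sense of de la Higuera [10], with a different hypothesis class.

**Theorem 5.2.** Fix $d$, and consider targets of size at most $n$ over LIN.

(a) A polynomial-time algorithm, which is not given $n$, maps every sample of positive and negative examples to a consistent hypothesis. This hypothesis is a chain automaton or a finite list. Every target has a sample $S_0$, of total length polynomial in $n$, such that all correctly labelled samples containing $S_0$ yield one and the same chain automaton, which recognizes $L$.

(b) There is a polynomial $\ell$ such that a chain automaton for $L$ can be computed in polynomial time from $n$, in unary, and any DFA that agrees with $L$ on the strings of length at most $\ell(n)$.

*Proof.* (a) We use the simulation technique of Goldman and Mathias [11]. Order faults by magnitude, breaking ties lexicographically. Let the *reference run* be the run of Algorithm 2 that always receives the first existing fault. By Lemmas 5.1 and 5.2, it takes time polynomial in $n$ and ends with no fault left.

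Let $S_0$ contain the following strings, with their labels:

- the strings queried in the reference run;
- the strings that exhibit the faults supplied in that run;
- one string of length $\max(n,\kappa(n))$.

Given a sample $S$ of total length $\sigma$, simulate Algorithm 2, answering membership queries from $S$. At each step supply the first fault of magnitude at most $\sigma$ whose exhibiting strings belong to $S$, and stop when there is none. This fault is found by trying all parameter vectors with entries at most $\sigma$ and all suffixes of sample strings.

Return the list of positive examples if a queried string is missing, if the phase exceeds $\sigma$, or if the result is inconsistent with $S$. The time is polynomial because every phase obeys polynomial bounds on any data. If $S$ is correctly labelled and contains $S_0$, induction shows that the simulation coincides with the reference run.

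(b) Let $\ell(n)$ bound the lengths of all strings $f(\rho(t))z$, where $f$ is a family, $\rho$ is a wide grid and $(t,z)$ has magnitude at most $\kappa(n)$. Run phase $n$, answering membership queries with the DFA.

To find a fault, try all $t$ with entries at most $\kappa(n)$. For a link, look for a suffix of length at most $\kappa(n)$ by breadth-first search in the product of the DFA with itself. All strings involved have length at most $\ell(n)$, so all answers are correct. When no fault is found, none exists, by Lemma 5.2. □

Part (b) also shows that the teacher need never see a chain automaton if $n$ is known. It suffices that the teacher answer membership queries and compare DFAs with $L$ up to length $\ell(n)$. In the DFA learner of Kearns and Vazirani [12, Chapter 8], each counterexample adds a state represented by one of its prefixes. These representatives have distinct residual languages, so there are at most $n(2n\ell(n)+1)^d$ of them. The whole process then takes time polynomial in $n$.

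## 6. LIMITS OF EFFICIENT INFERENCE

Call an augmented automaton *equational* if every $K_q$ is empty or a single vector. It is thus a DFA with one system of linear equations on its transition counts, whose right-hand side may depend on the last state. The notation in this section is local.

### 6.1. An unbounded number of equations

Angluin and Kharitonov [13] proved that Boolean formulas are not predictable in polynomial time with membership queries, provided that at least one of three problems is intractable. These are deciding quadratic residuosity, inverting RSA and factoring Blum integers.

**Theorem 6.1.** Under this assumption, equational automata with weight entries in $\{-1,0,1\}$ are not learnable from membership and equivalence queries in time polynomial in $n$, $d$ and the counterexample length. This holds for every class of hypotheses that can be evaluated in polynomial time. The same is true of one counter with weights written in binary.

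*Proof.* A Boolean formula has a width-five branching program of polynomial length, by balancing and Barrington's theorem [14]. Hence, for a polynomial $J$, a DFA of polynomial size evaluates the formula at $y$ while reading $J$ copies of $y$.

Let the DFA also keep track of its position. For each bit of each later copy, add a counter holding the difference between that bit and the corresponding bit of the first copy. Requiring all counters to vanish gives exactly the language $\{y^J:y\text{ satisfies the formula}\}$.

A membership query for this language needs at most one query to the formula. An exact learner yields a predictor with membership queries [4], and running it on the examples $y^J$ predicts the formula.

Finally, every counter ends in $\{-1,0,1\}$. Multiplying the counters by distinct powers of 3 therefore combines them into one. □

### 6.2. Recovering an automaton and its equations

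The next reduction uses tuples of coloured vertices, in the spirit of the hardness results for smallest consistent DFAs [15, 16]. Here the learner may query the entire language, so the colouring has to be hidden by the counters.

**Theorem 6.2.** Let $c\ge1$ be an integer. Consider equational targets of dimension 3, and let $n$ be the least size of such a target for the language. Unless P = NP, no algorithm learns these languages from membership and equivalence queries, in time polynomial in $n$ and the counterexample length, using only equational hypotheses with at most $n^c$ states. This holds even if the hypotheses may have any dimension and any weights.

*Proof.* Put $r=80c+40$. Take a graph with $N$ vertices, where $N$ is large in terms of $r$, and let $\chi$ be its chromatic number. Give distinct numbers $\theta(i,e)\in[1,rN^2]$ to the pairs consisting of an index $1\le i\le r$ and an edge $e$. The alphabet consists of the vertices, the edges, these pairs $\langle i,e\rangle$, and the symbols $a,b,\#$.

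*The language.* A *selection* is a string $u=j_1y_1\cdots j_ry_r$, where $j_i$ is a vertex and $y_i$ is a string of edges incident to $j_i$. An occurrence of $e$ in $y_i$ has weight $(1,\theta,\theta^2)$, where $\theta=\theta(i,e)$. Let $x(u)=(x_1,x_2,x_3)$ be the total weight. For a pair with number $\theta$, put
$$\Delta_{i,e}(u)=(1-\theta^2)x_1+2\theta x_2-x_3=\sum_{\theta'}\big(1-(\theta'-\theta)^2\big).$$
The sum is over the numbers of all edge occurrences in $u$. Thus $\Delta_{i,e}(u)\ge1$ implies that $e$ occurs in $y_i$.

Let $L$ consist of the strings
$$u\,\langle i,e\rangle\,a^{x_1}b^{x_2}\#^{\Delta}z,\qquad \Delta=\Delta_{i,e}(u)\ge1,\quad z\in\{\lambda,j_i\}.$$
Membership is decidable in polynomial time from the graph alone.

*A small target.* Fix a proper colouring with $\chi$ colours. While reading $u$, the automaton stores the current vertex and the colours of the vertices read so far. After $\langle i,e\rangle$, it stores this pair and the colour of $j_i$.

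It then reads $a^*b^*\#^+$, with weights $-(1,0,1-\theta^2)$, $-(0,1,2\theta)$ and $(0,0,1)$ for the three symbols. The counters vanish exactly when the exponents are $x_1,x_2,\Delta$. Finally it may read an endpoint of $e$ that has the stored colour. It accepts with zero counters.

If the counters vanish, then $\Delta\ge1$, so $j_i$ is an endpoint of $e$. It is the only endpoint with that colour. The automaton therefore accepts $L$, and counting states and weights gives $n\le\chi^rN^5$.

*Answering an equivalence query.* Let the hypothesis have $s$ states. For each tuple $J=(j_1,\dots,j_r)$, let $u_J$ be the selection in which $y_i$ consists of one factor $e^s$ for each edge incident to $j_i$.

Group the tuples by $x(u_J)$ and by the state of the hypothesis after $u_J$. The coordinates of $x(u_J)$ are at most $rNs$, $r^2N^3s$ and $r^3N^5s$. Hence there are at most $s^4N^{10}$ groups.

Suppose that one group contains tuples $J,J'$ such that $j_i$ and $j'_i$ are the two ends of an edge $e$. After the factor $e^s$ of $y_i$, the two runs of the hypothesis lie on $e$-cycles, of lengths $p,p'\le s$. Insert there, in both strings, the same multiple of $pp'$ copies of $e$. Each copy increases $\Delta_{i,e}$ by one, so polynomially many copies make it positive.

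The resulting selections $u,u'$ reach the same state of the hypothesis, and $x(u)=x(u')$. For their common continuation $w=\langle i,e\rangle a^{x_1}b^{x_2}\#^\Delta$, we have
$$uw\in L,\qquad u'w\in L,\qquad uwj_i\in L,\qquad u'wj_i\notin L .$$
If an equational hypothesis accepts the first two strings, they end in the same state with the same counters. It then treats the last two strings alike. So one of these four strings, all of polynomial length, is a counterexample.

*Extracting a colouring.* Simulate the learner with these answers. Since $n\le N^{r+5}$, within polynomial time it submits a hypothesis for which no such $J,J'$ exist. Every coordinate projection of the largest group is then an independent set. As $s\le n^c$, one of these projections has size at least
$$\left(\frac{N^r}{s^4N^{10}}\right)^{1/r}\ \ge\ \frac{N^{3/4}}{\chi^{4c}} .$$

Remove this independent set and repeat, colouring the last constantly many vertices separately. This uses $O(\chi^{4c}N^{1/4}\log N)$ colours, and never more than $N$.

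If $\chi\le N^{1/(8c)}$, the number of colours is $O(N^{3/4}\log N)$. Otherwise it is at most $N\le\chi N^{1-1/(8c)}$. For large $N$, the chromatic number is thus approximated within $N^{1-1/(8c)}$. Zuckerman [17] proved that approximation within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. □

## 7. CONCLUSIONS

A language given by a hidden DFA and a learnable constraint on a fixed number of hidden counts, with unary weights, can be learned exactly in polynomial time from queries. For linear constraints, a polynomial characteristic sample suffices. On the other hand, returning a small DFA with a system of equations is NP-hard already for three counters. This helps to explain the difficulty of the two-stage scheme of [1].

Several limitations remain. The polynomial bounds have degree of order $d^3$, so the algorithm is not practical as it stands. Negative examples cannot be dispensed with, since the class contains all regular languages [18]. Finally, the identification of arbitrary AREs is not settled here. For instance, AREs describe $\{a^ib^i:i\ge0\}^*$ and the copy language, which no Parikh automaton accepts [3].

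Earlier methods can be classified by what the learner is allowed to see. When the relevant counts are computable from the string, only the constraint has to be inferred. This is the setting of the constraint induction in [1], of semilinear set learning [6, 19], and of the languages defined by hyperplanes in [20]. Other methods, such as that of Bruyère, Pérez and Staquet [21], ask the teacher for the value of a single counter.

The closest work is [5], where one counter is hidden and the teacher returns shortest counterexamples. The idea of pumping candidate factors, and comparing the resulting sequences of strings in parallel, is found there. Their automata can branch on zero tests and their hypotheses are of the same kind as the targets, so neither result contains the other. I know of no earlier polynomial-time exact algorithm for two or more hidden counters of the kind considered here.

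Moving a cycle from one position to another underlies the pumping lemmas of [3]. Reducing the number of periods by linear dependence underlies the normal forms of [6]. The new steps are the right-to-left gathering procedure, which needs no knowledge of the cycles, and the use of types to bound both the number of chains and the number of corrections.

## APPENDIX A

*Learners for the three constraint families.* These are standard arguments.

**LIN.** Call two points equivalent if they satisfy the same inequalities with entries in $[-n,n]$. The classes correspond to cells in an arrangement of polynomially many hyperplanes in fixed dimension, so there are polynomially many. Predict the union of the classes of the positive points received. Each revision adds a class, and the predicate always lies in $\mathrm{LIN}_n$.

**SEM.** By Lemma 2.1(b), every target is a union of linear sets with at most $d$ periods in $[-n,n]^d$ and with base entries bounded by $n+(2n+1)^d\,d!\,n^{d+1}$. There are polynomially many such sets, and membership in each is decidable in polynomial time [8]. Predict the union of those that contain no negative point received. This union contains the target, and each revision removes a set.

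**ALG.** Map each point to the vector of its monomials of degree at most $n$. Accept a point if its vector lies in the span of the vectors of the positive points received. Every accepted point satisfies the target equations. Each revision increases the dimension of the span, which is at most $(n+1)^d$.

## APPENDIX B

*Algorithms referenced in the text.* All choices are made in a fixed order.

**Algorithm 1.** Builds the nodes and links.

```
Inputs:  a size bound, tests T, access to membership queries.
Output:  the nodes and links of a chain automaton, or failure.

S := { a*...a* }
while some pair (F in S, symbol a) is unprocessed do
    create the successor Fa
    if |Fa| <= R then merge Fa
    else
        apply gathering to Fa; fail if it does not succeed
        for each resulting chain G do
            apply elimination to G; fail if it does not succeed
            merge each resulting chain H
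    fail if |S| > Theta
```

**Algorithm 2.** Corrects a chain automaton from faults.

```
Inputs:  access to membership queries and a source of faults.
Output:  a chain automaton.

for nu := max(2, |Sigma|), ... do
    T := empty set
    repeat at most Theta(nu) times
        run Algorithm 1; on failure, start the next phase
        create fresh rules
        loop
            request a fault; if there is none, return the automaton
            if it is a link fault then record it in T and exit loop
            revise or delete the faulty rule
            if the rule grids at some node are not complete
                then start the next phase
```

## REFERENCES

1. R. Alquézar and A. Sanfeliu, Recognition and learning of a class of context-sensitive languages described by augmented regular expressions, *Pattern Recognition* **30**, 163–182 (1997).
2. F. Klaedtke and H. Rueß, Monadic second-order logics with cardinalities, *Proc. ICALP* (2003).
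3. M. Cadilhac, A. Finkel and P. McKenzie, On the expressiveness of Parikh automata and related models, arXiv:1101.1547 (2011).
4. D. Angluin, Learning regular sets from queries and counterexamples, *Inform. Comput.* **75** (1987).
5. P. Mathew, V. Penelle and A. V. Sreejith, Learning deterministic one-counter automata in polynomial time, arXiv:2503.04525 (2025).
6. E. Kopczyński and A. W. To, Parikh images of grammars: complexity and applications, *Proc. LICS* (2010).
7. A. Schrijver, *Theory of Linear and Integer Programming*. Wiley (1986).
8. H. W. Lenstra, Integer programming with a fixed number of variables, *Math. Oper. Res.* **8** (1983).
9. R. L. Rivest and R. E. Schapire, Inference of finite automata using homing sequences, *Inform. Comput.* **103** (1993).
10. C. de la Higuera, Characteristic sets for polynomial grammatical inference, *Machine Learning* **27** (1997).
11. S. A. Goldman and H. D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996).
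12. M. J. Kearns and U. V. Vazirani, *An Introduction to Computational Learning Theory*. MIT Press (1994).
13. D. Angluin and M. Kharitonov, When won't membership queries help?, *J. Comput. System Sci.* **50** (1995).
14. D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, *J. Comput. System Sci.* **38** (1989).
15. L. Pitt and M. K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, *J. ACM* **40** (1993).
16. P. Chalermsook, B. Laekhanukit and D. Nanongkai, Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, arXiv:1408.0828 (2014).
17. D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3** (2007).
18. E. M. Gold, Language identification in the limit, *Inform. Control* **10** (1967).
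19. Y. Takada, Learning semilinear sets from examples and via queries, *Theoret. Comput. Sci.* **104** (1992).
20. A. Clark, C. Costa Florêncio and C. Watkins, Languages as hyperplanes: grammatical inference with string kernels, *Machine Learning* **82** (2011).
21. V. Bruyère, G. A. Pérez and G. Staquet, Learning realtime one-counter automata, *Proc. TACAS* (2022).
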